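# A Short Proof of Local Convergence for Surrogate-Based Promising Area Search

Claude

*Autonomous unpublished manuscript*

**Abstract.** Surrogate-based promising area search is a simulation optimization algorithm of Fan and Hu (2018). Their main theorem states that its iterates approach the set of local minimizers with probability one. We give a short, self-contained proof under the original assumptions: a Lipschitz objective on a compact convex set with nonempty interior, bounded and conditionally independent zero-mean noise, uniformly Lipschitz interpolating surrogates, and suitable schedules for the sample sizes, ball radii, and weights. One covering estimate, combined with Hoeffding's inequality, shows that the surrogates become uniformly accurate on the promising areas. Rounding the objective value of each iterate down to one of finitely many levels then gives an eventually constant sequence, and the theorem follows. The argument also avoids a step of the original proof that is not justified as written.

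**Keywords:** simulation optimization • promising area search • shrinking ball methods • almost sure convergence

## 1. Introduction

When the performance of a system can only be observed through simulation, an optimization algorithm must divide its effort between trying new solutions and reducing the noise in its estimates. A convergence proof must then show that the estimates become accurate where the algorithm searches, and that the remaining errors cannot keep it away from the optimal solutions.

Two random search techniques are relevant here. The shrinking ball method (Baumert and Smith 2002, Andradóttir and Prudius 2010) simulates each sampled point once and removes noise by averaging over nearby points. Later algorithms built on it include those of Kiatsupaibul et al. (2018) and Zhang and Hu (2022). COMPASS (Hong and Nelson 2006), designed for discrete problems, samples from a promising area around the best solution found so far. Surrogate-based promising area search (SPAS) combines the two on a continuous domain and centers each promising area at the minimizer of a surrogate model.

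Fan and Hu (2018, Theorem 1) state that, under Assumptions A1–A4 below, these minimizers approach the set of local optima with probability one. Their proof, the only one we know of, passes through three lemmas and two propositions. It uses two cone constructions, an adaptation of a lemma of Andradóttir and Prudius (2010), a passage from pointwise to uniform error bounds, and the conditional Borel–Cantelli lemma. It then compares each iterate with the exact minimizers of the objective on the preceding promising area. This comparison has a gap, which we explain in Section 4.

In this paper, we prove the same theorem from two observations.

1. A convex set contains a scaled copy of itself near each of its points. This gives a single estimate showing that all the shrinking balls contain many sample points at once. Uniform accuracy of the surrogate follows directly.
2. Cover the domain by finitely many small balls, and record the infimum of the objective over a ball containing the current iterate. This quantity takes finitely many values, and it can increase by at most twice the surrogate error. It is therefore eventually constant, however slowly that error tends to zero.

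The only probabilistic tools needed are Markov's inequality, Hoeffding's inequality, and the first Borel–Cantelli lemma.

Several ingredients are borrowed. The scaling bound is standard in random search (see Zabinsky and Smith 1992, Malherbe and Vayatis 2017), and we combine it with the classical Vitali covering argument. Requiring every ball to be well populated is an idea from the shrinking ball literature. Our decomposition of the estimation error, the use of Hoeffding's inequality, and the final passage to limit points follow Fan and Hu (2018).

The second observation is the main departure from their proof. It plays the role that conditions on the critical values of a Lyapunov function play in stochastic approximation (Benaïm 1999). The recursion to which we apply it resembles an inexact ball-proximal method (Gruntkowska et al. 2025). Abdikarimova et al. (2026) analyze such methods for convex objectives, with errors measured in distance. Here the objective need not be convex, and errors are measured in value.

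Section 2 states the problem and the algorithm, and Section 3 contains the proof. Section 4 illustrates the difficulty in the original argument, and Section 5 concludes.

## 2. Surrogate-Based Promising Area Search

The problem is

$$
\min_{x\in\mathbb X}\ \{H(x)=\mathbb E[h(x,\phi)]\},\tag{1}
$$

where $\mathbb X\subset\mathbb R^d$ is compact and convex with nonempty interior, and $\phi$ represents the randomness of the simulation. We write $h(x)$ for the output observed at a sampled point $x$. Balls are open and relative to $\mathbb X$, that is, $B(x,r)=\{y\in\mathbb X:\|y-x\|<r\}$. The set of local minimizers of $H$ on $\mathbb X$ is denoted by $\mathscr M$.

### 2.1. Algorithm Description

The parameters are a constant $\delta>0$ and deterministic sequences of sample sizes $N_k\ge1$, radii $r_k>0$, and weights $\alpha_k\in[0,1)$. Starting from $P_0=\mathbb X$ and $V_0=\varnothing$, iteration $k=1,2,\ldots$ has three steps.

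*Step* 1. Draw a set $\Lambda_k$ of $N_k$ independent uniform points from $P_{k-1}$, simulate each once, and put $V_k=V_{k-1}\cup\Lambda_k$. For $x\in V_k$, compute

$$
\tilde H_k(x)=\alpha_k\frac{\sum_{z\in B(x,r_k)\cap V_k}h(z)}{|B(x,r_k)\cap V_k|}
+(1-\alpha_k)\frac{\sum_{z\in B(x,r_k)\cap\Lambda_k}h(z)}{|B(x,r_k)\cap\Lambda_k|}.\tag{2}
$$

*Step* 2. Fit a surrogate $S_k$ that agrees with $\tilde H_k$ on $V_k$.

*Step* 3. Choose $x_k^*\in\arg\min_{x\in P_{k-1}}S_k(x)$ and set

$$
P_k=\{y\in\mathbb X:\ \|y-x_k^*\|\le\|y-w_k(x)\|\ \text{ for all }x\in V_k\setminus\{x_k^*\}\},\tag{3}
$$

where $w_k(x)=x+2\delta(x-x_k^*)/\|x-x_k^*\|$.

The second average in (2) may be empty when $x\notin\Lambda_k$. Any convention may be used in that case, because we apply (2) only at points of $\Lambda_k$.

### 2.2. Geometry of the Promising Areas

Each constraint in (3) defines a closed half-space. Since $\|w_k(x)-x_k^*\|>2\delta$, this half-space contains $B(x_k^*,\delta)$. Hence

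$$
P_k\text{ is compact and convex, and }B(x_k^*,\delta)\subseteq P_k\subseteq\mathbb X.\tag{4}
$$

In particular, $P_k$ has positive volume, since it contains $(1-\lambda)x_k^*+\lambda\mathbb X$ for small $\lambda>0$. Nothing else about (3) will be used.

## 3. Local Convergence of SPAS

Let $\mathscr F_k$ be the $\sigma$-field generated by the samples and observations of the first $k$ iterations. It determines $S_k$, $x_k^*$, and $P_k$. We write $a_k=\Omega(k^s)$ if $a_k/k^s$ is eventually bounded below by a positive constant, and $a_k=\Theta(k^s)$ if it is also bounded above. The assumptions are those of Fan and Hu (2018).

**Assumption 1 (A1).** *$H$ is $L_1$-Lipschitz on $\mathbb X$.*

**Assumption 2 (A2).** *Given $\mathscr F_{k-1}$ and $\Lambda_k$, the noises $h(x)-H(x)$, $x\in\Lambda_k$, are independent and have mean zero. With probability one (w.p.1), all noises are bounded in absolute value by a constant $\mathscr B\in(0,\infty)$.*

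**Assumption 3 (A3).** *W.p.1, every $S_k$ agrees with $\tilde H_k$ on $V_k$ and is $L_2$-Lipschitz on $\mathbb X$.*

**Assumption 4 (A4).** *$N_k=\Theta(k^t)$ and $r_k=\Omega(k^{-p/d})$ for some $0<p<t$. Moreover, $r_k\to0$ and $\alpha_k\to0$ as $k\to\infty$.*

We use Hoeffding's (1963) inequality in the following form. If $\xi_1,\ldots,\xi_n$ are independent, have mean zero, and satisfy $|\xi_i|\le\mathscr B$, then for every $\epsilon>0$,

$$
\mathbb P\Big(\Big|\frac1n\sum_{i=1}^n\xi_i\Big|>\epsilon\Big)\le 2e^{-n\epsilon^2/(2\mathscr B^2)}.
$$

Fix a constant $D$ larger than the diameter of $\mathbb X$ and larger than every $r_k$. We first show that a uniform sample fills all small balls at once, whatever the shape of the convex set being sampled.

**Lemma 1.** *Let $Q\subseteq\mathbb X$ be compact and convex with positive volume, let $0<r\le D$, and put $q=(r/(3D))^d$. Draw $N$ independent uniform points from $Q$. With probability at least $1-q^{-1}e^{-Nq/8}$, every ball $B(x,r)$ with $x\in Q$ contains more than $Nq/2$ of them.*

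**Proof.** Let $F$ be the uniform distribution on $Q$ and let $\lambda=r/(3D)$. For $z\in Q$, the set $(1-\lambda)z+\lambda Q$ lies in $Q\cap B(z,r/3)$ and has volume $\lambda^d\,\mathrm{Vol}(Q)$. Thus $F(B(z,r/3))\ge q$.

A disjoint family of such balls therefore has at most $1/q$ members. Fix a maximal disjoint family. For any $x\in Q$, the ball $B(x,r/3)$ meets some member, and that member is then contained in $B(x,r)$. So it suffices that every member contain more than $Nq/2$ points.

The number $n$ of points in a given member is binomial with success probability at least $q$. By Markov's inequality,

$$
\mathbb P(n\le Nq/2)\le 2^{Nq/2}\,\mathbb E[2^{-n}]\le 2^{Nq/2}(1-q/2)^N\le(2/e)^{Nq/2}\le e^{-Nq/8}.
$$

A union bound over the family completes the proof. □

This one estimate provides both a sample point near every point of the promising area and enough observations to average out the noise. It therefore controls the uniform error

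$$
e_k=\max_{x\in P_{k-1}}|S_k(x)-H(x)|.
$$

**Proposition 1.** *Suppose A1–A4 hold, and fix $0<\gamma<(t-p)/2$. W.p.1, for all sufficiently large $k$,*

$$
e_k\le(2L_1+L_2)r_k+\mathscr B\alpha_k+k^{-\gamma}.\tag{5}
$$

*In particular, $e_k\to0$ w.p.1.*

**Proof.** Put $q_k=(r_k/(3D))^d$ and $n_k=N_kq_k/2$. By A4, $q_k=\Omega(k^{-p})$ and $n_k=\Omega(k^{t-p})$. Let $E_k$ be the event that both of the following hold:

(a) for every $x\in P_{k-1}$, the ball $B(x,r_k)$ contains more than $n_k$ points of $\Lambda_k$;

(b) for every $y\in\Lambda_k$, the average noise over $B(y,r_k)\cap\Lambda_k$ has absolute value at most $k^{-\gamma}$.

Given $\mathscr F_{k-1}$, Lemma 1 with $Q=P_{k-1}$ bounds the probability that (a) fails. Now condition on $\Lambda_k$ as well, and suppose that (a) holds. Each of the $N_k$ averages in (b) is then taken over a fixed set of more than $n_k$ independent noises, so Hoeffding's inequality applies to it. Taking expectations gives

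$$
\mathbb P(E_k^c)\le q_k^{-1}e^{-n_k/4}+2N_k\,e^{-n_kk^{-2\gamma}/(2\mathscr B^2)}.
$$

The prefactors grow at most polynomially and $t-p-2\gamma>0$, so these bounds are summable. By the Borel–Cantelli lemma, w.p.1 $E_k$ occurs for all large $k$.

Suppose that $E_k$ occurs, and let $x\in P_{k-1}$. By (a), there is a point $y\in\Lambda_k\cap B(x,r_k)$. In formula (2) for $\tilde H_k(y)$, write each observation as

$$
h(z)=H(y)+[H(z)-H(y)]+[h(z)-H(z)].
$$

The first bracket is at most $L_1r_k$ in absolute value. The second contributes at most $\mathscr B\alpha_k$ through the first average, by A2, and at most $k^{-\gamma}$ through the second average, by (b). Since $S_k(y)=\tilde H_k(y)$,

$$
|S_k(y)-H(y)|\le L_1r_k+\mathscr B\alpha_k+k^{-\gamma}.
$$

Finally, $S_k-H$ is $(L_1+L_2)$-Lipschitz and $\|x-y\|<r_k$, which gives (5). □

The rest of the proof is deterministic. The point $x_{k+1}^*$ minimizes $S_{k+1}$ over $P_k$, and $P_k$ contains $B(x_k^*,\delta)$. Hence, for every $y\in B(x_k^*,\delta)$,

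$$
H(x_{k+1}^*)\le S_{k+1}(x_{k+1}^*)+e_{k+1}\le S_{k+1}(y)+e_{k+1}\le H(y)+2e_{k+1}.\tag{6}
$$

The errors $e_k$ need not be summable, so taking $y=x_k^*$ is not enough to show that $H(x_k^*)$ converges. The next lemma uses the whole ball.

**Lemma 2.** *Suppose A1 holds. On every sample path along which $e_k\to0$, there is a number $m$ such that $m\le H(x_k^*)\le m+2e_k$ for all sufficiently large $k$.*

**Proof.** Cover $\mathbb X$ by finitely many balls of radius $\delta/2$. For each $k$, let $U_k$ be one of them that contains $x_k^*$, and put $m_k=\inf_{U_k}H$. Since $U_k\subseteq B(x_k^*,\delta)$, inequality (6) gives

$$
m_{k+1}\le H(x_{k+1}^*)\le m_k+2e_{k+1}.\tag{7}
$$

The numbers $m_k$ belong to a finite set. Once $2e_{k+1}$ is smaller than every gap between distinct elements of that set, (7) forces $m_{k+1}\le m_k$. A nonincreasing sequence in a finite set is eventually equal to a constant $m$, and (7) then gives the claim. □

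We can now prove the theorem of Fan and Hu (2018).

**Theorem 1.** *If A1–A4 hold, then*

$$
\mathbb P\Big(\lim_{k\to\infty}\operatorname{dist}(x_k^*,\mathscr M)=0\Big)=1.
$$

**Proof.** By Proposition 1, it suffices to consider a sample path along which $e_k\to0$. By Lemma 2, $H(x_k^*)\to m$.

Let $\bar x$ be a limit point of $\{x_k^*\}$, so that $H(\bar x)=m$ by continuity. Any $y\in B(\bar x,\delta)$ belongs to $B(x_k^*,\delta)$ for infinitely many $k$. Passing to the limit in (6) along these indices gives $H(\bar x)=m\le H(y)$. Thus $\bar x\in\mathscr M$.

If $\operatorname{dist}(x_k^*,\mathscr M)$ did not tend to zero, compactness of $\mathbb X$ would give a limit point outside $\mathscr M$, a contradiction. □

## 4. An Illustrative Example

The original proof relies on the following intermediate claim (Fan and Hu 2018, Proposition 2):

$$
\operatorname{dist}\Big(x_k^*,\ \arg\min_{x\in P_{k-1}}H(x)\Big)\to0\quad\text{w.p.1}.\tag{8}
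$$

The argument for (8) considers the amount by which $H$ exceeds its minimum over $P_{k-1}$ at points a fixed distance or more from the minimizers. It concludes from $e_k\to0$ that $e_k$ is eventually less than half of this margin. However, the margin depends on $k$ and may itself tend to zero.

The following deterministic example shows that (8) does not follow from (4) and $e_k\to0$, even with uniformly Lipschitz surrogates. Take $\mathbb X=[0,1]$, $H(x)=\min\{x,1-x\}$, and $\delta=1/2$. For $k\ge3$, define:

| | $P_{k-1}$ | $S_k(x)$ | $x_k^*$ |
|---|---|---|---|
| $k$ odd | $[0,1]$ | $H(x)$ | $0$ |
| $k$ even | $[0,1-1/k]$ | $H(x)-2x/k$ | $1-1/k$ |

For even $k$, the function $S_k$ is concave, with $S_k(0)=0$ and $S_k(1-1/k)=(2-k)/k^2<0$. Thus $x_k^*$ minimizes $S_k$ over $P_{k-1}$ for both parities. Property (4) holds, every $S_k$ is $2$-Lipschitz, and $e_k\le2/k$. Yet for even $k$, the only minimizer of $H$ on $P_{k-1}$ is $0$, so the distance in (8) equals $1-1/k$.

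We do not claim that this sequence is a run of SPAS. It shows only that the reasoning given for (8) is insufficient. The conclusion of Theorem 1 does hold in the example, since the limit points $0$ and $1$ are both local minimizers.

## 5. Conclusions and Future Research

We have proved the local convergence theorem for SPAS under its original assumptions, using one covering estimate and one sequence with finitely many values. The proof applies unchanged to any rule that constructs the promising areas from the observed data and satisfies (4).

It also gives a bound on the objective values. Under A1–A4, for any fixed $0<\gamma<(t-p)/2$, Proposition 1 and Lemma 2 show that w.p.1, for all sufficiently large $k$,

$$
0\le H(x_k^*)-m\le2\big[(2L_1+L_2)r_k+\mathscr B\alpha_k+k^{-\gamma}\big],
$$

where the random limit $m$ is the value of $H$ at a local minimizer.

Two questions are not addressed here. Like the original theorem, ours takes A3 as a hypothesis and does not verify it for any particular interpolation scheme. We also do not settle Fan and Hu's conjecture that convergence persists when $N_k$ is constant. Because the last part of our proof is deterministic, it would suffice to show that $e_k\to0$ w.p.1 in that regime.
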